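# The Price of the Battery Entry Cost in Real-Time Bidirectional Energy Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a residential battery with renewable generation and energy selling, in which every slot of charging or discharging incurs a fixed entry cost $\kappa$. We ask how much extra capacity a real-time controller needs to avoid losing this cost to a clairvoyant controller. The tariff has finitely many tiers. The tier sequence, load and generation are arbitrary, and the entry cost is the only wear cost. Let the real-time capacity $B$ be at least an explicit multiple of the clairvoyant capacity $b$. We show that, as $\kappa\to0$ and uniformly in $B$, the minimax long-run gap per slot is
$$(1+o(1))\,\kappa\,G\!\left(\frac{B}{Nb\ln(1/\kappa)}\right).$$
Here $N$ is an explicit count of tariff prices, and $G(\alpha)=\alpha\ln\mathsf S(e^{1/\alpha})$ with $\mathsf S$ being Specht's ratio. Thus, reducing the gap to a fixed fraction of $\kappa$ takes a battery larger by a factor of order $\ln(1/\kappa)$. A deterministic algorithm attains the formula, and randomization does not improve it. To reach the same fraction, Lyapunov rules based on the battery level alone need asymptotically at least four times as much capacity.

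**Index Terms:** Energy storage, entry cost, energy selling, real-time control, Lyapunov optimization, minimax gap

## I. Introduction

A residential battery lets a customer move energy from cheap slots to expensive ones. Since future load and generation are unknown, a real-time controller loses money relative to one that knows them. Extra capacity reduces this loss, so it is useful to know how much capacity is needed.

Li and Dong [1] model such a system with tiered buying and selling prices in their simulations, an export cap, conversion losses, and an *entry cost* for each slot in which the battery is active. The entry cost looks like a minor term, but it changes the nature of the decision. Storing a surplus $m$ that could be sold at unit price $q$ effectively costs $q+\kappa/m$ per unit. A single tariff price therefore produces break-even prices on about $\ln(1/\kappa)$ different scales. We show that each scale needs its own share of the battery, and we determine the resulting trade-off.

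### A. Related Works

Fixed charging and discharging costs appear in the Lyapunov controller of Urgaonkar et al. [2], whose gap is inversely proportional to capacity for i.i.d. inputs. For arbitrary inputs, [1] uses the framework of [3] to state a gap of order $T/B$ to a $T$-slot look-ahead policy. The leading terms of these upper bounds do not shrink with the entry cost.

Competitive ratios for storage without entry costs are studied in [4], [5]. Azar et al. [6] treat adversarial bundle trading. They use inventory prices that are exponential in the stock, as in [7], and need an inventory logarithmic in the range of customer values. Recent sharp regret bounds concern trading at i.i.d. prices [8] and adversarial convex costs against a fixed policy class [9]. To our knowledge, the minimax effect of an entry cost against a full-horizon optimum has not been determined.

Several of our tools come from elsewhere. Giving the online controller more capacity than its benchmark goes back to Sleator and Tarjan [10]. Computing the offline value function by infimal convolution is standard; see [11] for a recent treatment of storage. Running parallel learners, each waiting for its own feedback, is due to [12], [13]. Our rounding step is a variant of sum-up rounding [14].

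### B. Contributions

We work in the model of [1] with finitely many tiers, equal charging and discharging entry costs, and no usage cost.

- We find the minimax gap as $\kappa\to0$, including its constant, uniformly over all capacities above an explicit multiple of $b$ (Theorem 1). The closed form involves Specht's ratio [15], the largest ratio of arithmetic to geometric mean on an interval.
- We give a deterministic real-time algorithm that attains this gap. It tracks the offline value function as well as the battery level.
- We show that rules based on the level alone lose a factor of at least four in capacity in this limit, whichever convex Lyapunov function they use (Theorem 2).

### C. Organization and Notations

Sections II and III give the model and the problem. Section IV presents the algorithm, and Section V analyzes its performance. Section VI evaluates the formulas, and Section VII concludes. Proofs are in the appendices.

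Units are fixed throughout. We write $[a]^+=\max\{a,0\}$ and $L=\ln(1/\kappa)$. In cost bounds, $O(1)$ denotes a term bounded independently of the horizon and the inputs.

## II. System Model

*1) Renewable generation:* In slot $t$, let $s_t\in\mathbb R$ be generation minus load. Unused generation may be curtailed.

*2) Grid:* The prices $(P_{b,t},P_{s,t})$ are chosen from a finite set of tiers $(P_b^i,P_s^i)$ with $P_b^i>P_s^i$. At most $U<\infty$ can be sold per slot. Either $U>0$ and every $P_s^i>0$, or the system is buy-only, with $U=0$ and $P_s^i=0$. The bill for a net import $\xi$ is
$$\beta_t(\xi)=\max\{P_{b,t}\xi,\ P_{s,t}\xi,\ -P_{s,t}U\}.$$
The *input* in slot $t$ consists of $s_t$ and the tier. The input sequence is arbitrary.

*3) Battery storage:* The efficiencies are $\eta_c,\eta_d\in(0,1]$, and the rate limits are $R_{\max},D_{\max}>0$. The change $x_t$ of the battery level lies in $[-D_t,R]$, where
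$$R=\eta_cR_{\max},\qquad D_t=\min\{D_{\max},[-s_t]^++U\}/\eta_d .$$
Let $D=D_{\max}/\eta_d$ and $\Gamma=\max\{R,D\}$. For a given change $x$, the cheapest choice of the energy flows in [1] increases the bill by
$$\varphi_t(x)=\beta_t\big(\max\{x/\eta_c,\eta_dx\}-s_t\big)-\beta_t(-s_t).$$
This function is convex and piecewise linear. Including the entry cost, the slot cost is
$$f_t(x)=\varphi_t(x)+\kappa\,\mathbf 1\{x\ne0\}.$$

## III. Problem Formulation

A real-time controller chooses $x_t$ after seeing the inputs up to slot $t$. It keeps its level $y_t=y_{t-1}+x_t$ in $[0,B]$, starting from any given $y_0\in[0,B]$. The benchmark $\mathrm{OPT}_n$ is the least cost over $n$ slots with all inputs known in advance, levels $z_t\in[0,b]$, and free initial and final levels. The minimax gap is
$$g_\kappa(B)=\limsup_{n\to\infty}\frac1n\ \inf_{\text{controllers}}\ \sup_{\text{inputs}}\Big(\mathbb E\sum_{t=1}^nf_t(x_t)-\mathrm{OPT}_n\Big).$$
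Controllers may be randomized, and the inputs are fixed before the run. The value $b>0$ and all system parameters other than $\kappa$ and $B$ are held fixed.

### A. Summary of Our Approach

We first replace $f_t$ by its convex envelope. We then split the benchmark battery into infinitesimal positions, each of which poses a sequence of yes-or-no decisions. Each position is controlled through a curve that assigns a marginal value to stored energy. Finally, we round the actions so that they can be carried out at the convexified cost. The lower bound uses the same kind of curve as the adversary's potential function.

### B. Problem Modification and Transformation

Define
$$\mathcal C=\{0\}\cup\{P_s^i/\eta_c\}_i,\qquad \mathcal D=\{\eta_dP_b^i,\eta_dP_s^i\}_i,\qquad \mathcal P=\mathcal C\cup\mathcal D\cup\{P_b^i/\eta_c\}_i .$$
All slopes of $\varphi_t$ lie in $\mathcal P$. The sets $\mathcal C$ and $\mathcal D$ contain the charging and discharging prices whose available quantity is limited by $s_t$ or by the export cap. Let $\bar p=\max\mathcal D$, and set
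$$N=|\mathcal C\cap[0,\bar p)|+|\mathcal D\cap(0,\bar p]|,\qquad K=|\mathcal P\cap(0,\bar p]|.$$

Let $\delta$ be one third of the least distance between distinct points of $\mathcal P$. A *zone* is a pair $(q,+1)$ with $q\in\mathcal C\cap[0,\bar p)$, or a pair $(q,-1)$ with $q\in\mathcal D\cap(0,\bar p]$. We identify the zone $(q,\sigma)$ with the price interval $\{q+\sigma r:0<r\le\delta\}$. The $N$ zones are disjoint.

Let $m_0=\min\{R,D,\eta_cU/2\}$ if $U>0$, and $m_0=\min\{R,D\}$ otherwise. Let $\bar f_t$ be the convex envelope of $f_t$ on $[-D_t,R]$.

**Lemma 1.** Let $\kappa>0$.

1. The envelope $\bar f_t$ is piecewise linear, with slopes at least $0$ on $x>0$ and at most $\bar p$ on $x<0$. It equals $f_t$ except inside at most two *entry segments*, one on each side of $0$. Its other slopes lie in $\mathcal P$.
2. An entry segment from $0$ to $\sigma m$, with $\sigma=\pm1$, has slope $p=q+\sigma r$, where $q\in\mathcal P$ and $0\le r\le\kappa/m$.
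3. At most one entry segment has $m<m_0$. For this segment, $(q,\sigma)$ is a zone whenever $r>0$ and $p\in[0,\bar p]$.

*Proof:* See Appendix A.

For $\alpha>0$, define
$$G(\alpha)=\alpha(\nu-1-\ln\nu),\qquad \nu=\frac{1/\alpha}{1-e^{-1/\alpha}}. \tag{1}$$
Equivalently, $G(\alpha)=\alpha\ln\mathsf S(e^{1/\alpha})$, where $\mathsf S(a)=(a-1)a^{1/(a-1)}/(e\ln a)$ is Specht's ratio.

**Lemma 2.** Let $r$ be a positive monotone function on $[0,1]$ with mean $\bar r$, and suppose that $\ln r$ is $(1/\alpha)$-Lipschitz. Then
$$\int_0^1[r-\bar r]^+=\int_0^1[\bar r-r]^+\le G(\alpha)\,\bar r,$$
with equality when $r(u)$ is proportional to $e^{\pm u/\alpha}$. Moreover, $G$ is continuous and strictly decreasing, with
$$G(0+)=1,\qquad \lim_{\alpha\to\infty}8\alpha G(\alpha)=1,\qquad G(\alpha)\le\tanh\frac1{8\alpha}.$$

*Proof:* See Appendix B.

It follows that $1/G(\alpha)$ is at most a constant times $1+\alpha$, and that $\ln G$ is uniformly continuous in $\ln\alpha$.

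## IV. Real-Time Bidirectional Control Algorithm

### A. The Control for Convexified Costs

A *design* consists of a number $A$, a nonincreasing curve $\lambda:[-1,A]\to[0,\bar p]$, and targets $v(p)\in[0,A]$ such that
$$\int_{v(p)-1}^{v(p)}\lambda(u)\,du=p,\qquad p\in[0,\bar p].$$
Its *sag* at price $p$ is
$$\psi(p)=\int_{v(p)-1}^{v(p)}[\lambda(u)-p]^+du .$$

**Algorithm 1.** Each position $\omega\in[0,b]$ holds priced material and has a level $y(\omega)\in[0,A]$. Initially, all prices are $0$ and all positions have the same level. At slot $t$:

1. Regard each linear segment of $\bar f_t$ as new material. Its mass is the segment's length, and its unit price is the segment's slope.
2. Sort the new and the held material together by price. Discard the cheapest mass $D_t$ with label $\chi=1$, and the dearest mass $R$ with label $\chi=0$.
3. Place the remaining new material in the vacated positions. If the old material at $\omega$ left with label $\chi$ and the new material has price $p$, set
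$$u=y(\omega)-\chi,\qquad y(\omega)\leftarrow\operatorname{median}\{u,\ v(p),\ u+1\}.$$
Let $\bar x_t$ be the resulting change in $\int_0^by(\omega)\,d\omega$.
4. Round $\bar x_t$ to $x_t$ as in Section IV-B, and output $x_t$.

The labels are the benchmark's decisions for the convexified costs, which become known only after a delay. At slot $t$, the positions can be stored as $O(t)$ intervals.

**Proposition 1.** Apply Steps 1–3 to any convex piecewise linear costs $\tilde f_t$ on $[-D_t,R]$ whose slopes are at least $0$ on $x>0$ and at most $\bar p$ on $x<0$. Then $\int y\in[0,bA]$ and $\bar x_t\in[-D_t,R]$. The action $\bar x_t$ is never interior to a segment with slope outside $[0,\bar p]$. If $\widetilde{\mathrm{OPT}}_n$ is the benchmark for these costs, then
$$\sum_t\tilde f_t(\bar x_t)\le\widetilde{\mathrm{OPT}}_n+\sum_t\sum_{(m,p)}m\,\psi(p)+\bar p\,b(A+1). \tag{2}$$
The inner sum is over the segments of $\tilde f_t$ with length $m$ and slope $p\in[0,\bar p]$.

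*Proof:* See Appendix C.

### B. Feasible Actions with Entry Costs

Using only part of an entry segment incurs the whole entry cost, so we round to an endpoint. Fix $\gamma>0$ and let $M_j=\Gamma2^{-j}$ for $j\ge0$. An entry segment with length in $(M_{j+1},M_j]$ and slope $p$ belongs to the class $c=(j,\lfloor pM_j/\gamma\rfloor)$. Each class that can occur has an energy reserve $E_c\in[0,M_j]$.

If $\bar x_t$ is interior to an entry segment $[x^-,x^+]$ of class $c$, set
$$x_t=\begin{cases}x^-&\text{if }E_c\ge\bar x_t-x^-,\\ x^+&\text{otherwise,}\end{cases}\qquad E_c\leftarrow E_c+x_t-\bar x_t. \tag{3}$$
Otherwise, set $x_t=\bar x_t$. Up to a constant offset, the battery level is $\int y+\sum_cE_c$.

**Proposition 2.**

1. For every $\kappa\ge0$ and $B\ge Kb$, a deterministic controller has cost at most $\mathrm{OPT}_n+\kappa n+O(1)$.
2. There is a constant $C$, depending only on the fixed parameters, with the following property. Let $0<\kappa<\min\{1,\delta m_0\}$, $\alpha>0$, $\varepsilon\in(0,1)$, and
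$$B\ge Nb\alpha L+C(1+\alpha)/\varepsilon .$$
Then Algorithm 1, with a suitable design and $\gamma$, is feasible and has cost at most
$$\mathrm{OPT}_n+(1+3\varepsilon)G(\alpha)\kappa n+O(1).$$

*Proof:* See Appendix D.

## V. Performance Analysis

No controller can improve on the leading term in Proposition 2.

**Proposition 3.** For all $\alpha_0,\varepsilon>0$, there is $\kappa_0>0$ such that
$$g_\kappa(B)\ge(1-\varepsilon)\kappa G(\alpha)$$
whenever $0<\kappa<\kappa_0$, $\alpha\ge\alpha_0$ and $B\le Nb\alpha L$.

*Proof:* See Appendix E.

**Theorem 1.** In the model of Section II,
$$\lim_{\kappa\downarrow0}\ \sup_{B\ge Kb}\ \left|\frac{g_\kappa(B)}{\kappa\,G\big(B/(NbL)\big)}-1\right|=0 .$$
For each fixed $\theta\in(0,1)$, the infimum of the capacities with $g_\kappa(B)\le\theta\kappa$ is
$$(1+o(1))\,N\,G^{-1}(\theta)\,b\ln(1/\kappa). \tag{4}$$

*Proof:* See Appendix F.

*Remarks:* For fixed $B\ge Kb$, the gap is asymptotic to $\kappa$. In the worst case, the controller thus loses one whole entry cost per slot. For sufficiently small $\kappa>0$, no finite capacity removes the gap, although Proposition 2 gives $g_0(Kb)\le0$. When $\kappa\to0$ and $B/L\to\infty$, the gap is asymptotic to $Nb\kappa L/(8B)$.

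A $T$-slot look-ahead policy that ends each frame at its starting level uses a range of at most $T\Gamma$. Proposition 2 with $b=T\Gamma$ therefore also bounds the gap to that policy, and the bound vanishes with $\kappa$. The leading term in [1, Theorem 1] does not vanish with $\kappa$, although that theorem also allows continuous prices and a usage cost.

We next compare with Lyapunov control. A *level rule* is a deterministic controller that chooses
$$x_t\in\operatorname*{arg\,min}_{x\in[-D_t,R]}\ f_t(x)-\Lambda(y_{t-1})\,x,$$
where $\Lambda$ is nonincreasing and is such that the level stays in $[0,B]$ for all inputs. This is the linearized drift-plus-penalty decision for a convex Lyapunov function of the level. A quadratic function, as used in [1], [2], gives an affine $\Lambda$. The algorithm of [1] also has a second queue for the usage cost, which is absent here.

**Theorem 2.** For all $\alpha_0,\varepsilon>0$, there is $\kappa_0>0$ with the following property. If $0<\kappa<\kappa_0$ and $\alpha\ge\alpha_0$, then every level rule with $B\le Nb\alpha L$ has worst-case long-run gap at least
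$$(1-\varepsilon)\,\kappa\tanh\frac1{2\alpha}.$$
Consequently, for each fixed $\theta\in(0,1)$, a level rule with gap at most $\theta\kappa$ needs at least $4-o(1)$ times the capacity (4).

*Proof:* See Appendix G.

## VI. Numerical Results

The table evaluates the two limiting curves at $B=Nb\alpha L$. Both are gaps divided by $\kappa$.

| $\alpha$ | 0.1 | 0.25 | 0.5 | 1 | 2 |
|---|---|---|---|---|---|
| Minimax, $G(\alpha)$ | 0.670 | 0.417 | 0.237 | 0.123 | 0.062 |
| Lower bound for level rules | 1.000 | 0.964 | 0.762 | 0.462 | 0.245 |

A gap of $\kappa/2$ requires $\alpha\approx0.189$, while a level rule needs $\alpha\ge1/\ln3\approx0.910$. These are limiting values. Our error terms decay only logarithmically, so the table is not a prediction for a particular $\kappa$.

The simulations in [1] use buying prices $0.118$, $0.099$ and $0.063$, with efficiencies $0.98$. At a selling-to-buying ratio of $0.9$, we have $N=10$ and $K=11$. Without selling, $N=4$ and $K=5$. Allowing both the controller and its benchmark to sell therefore multiplies the capacity (4) by $2.5$.

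## VII. Conclusion

For finitely many tariff tiers and a small entry cost, we determined the minimax trade-off between battery capacity and the loss from real-time operation. Avoiding a fixed fraction of the entry cost takes capacity logarithmic in $1/\kappa$, and level rules need asymptotically at least four times as much. We have not determined the exact gap at a fixed $\kappa$, with a convex usage cost, or when several tiers follow a known schedule. Our upper bounds remain valid for such schedules.

## Appendix A: Proof of Lemma 1

We omit the index $t$. Let $m^+$ be the largest minimizer of $f(x)/x$ on $(0,R]$, and let $p^+$ be the minimum. The ratio is monotone on each linear piece of $\varphi$, so $m^+$ is a breakpoint of $\varphi$ or equals $R$.

Let $q^+$ be the slope of $\varphi$ just to the left of $m^+$. Since $f(x)\ge p^+x$ with equality at $m^+$, we have $q^+\le p^+$. Convexity gives $\varphi(m^+)\le q^+m^+$, so $p^+\le q^++\kappa/m^+$.

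If $D_t>0$, the symmetric argument gives a segment $[-m^-,0]$ with slope $p^-\in[q^--\kappa/m^-,q^-]$, where $q^-\in\mathcal D\cup\{0\}$. Since $p^-\le q^-\le q^+\le p^+$, replacing $f$ by its chords on these segments gives a convex minorant of $f$. This minorant is the envelope, and parts 1 and 2 follow.

For part 3, there are three cases.

- If $s\le0$, then $\varphi$ is linear on $[0,R]$, so $m^+=R$.
- If $s>0$ and $s\ge U$, then either $D_t=0$, or $\varphi=0$ on $[-D_t,0]$ and $m^-=D_t\ge m_0$.
- If $0<s<U$, then $m^+\in\{\eta_cs,R\}$ and $m^-\in\{(U-s)/\eta_d,D_t\}$. Here $D_t\ge m_0$, and one of $s$ and $U-s$ is at least $U/2$.

So at most one entry segment is shorter than $m_0$. If $m^+<m_0$, the slope of $\varphi$ increases at $m^+$, so $q^+\in\mathcal C$. Then $q^+<p^+\le\bar p$ makes $(q^+,+1)$ a zone. Likewise, $q^->p^-\ge0$ makes $(q^-,-1)$ a zone. ∎

## Appendix B: Proof of Lemma 2

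By reflection and scaling, assume that $r$ is nonincreasing and $\bar r=1$. Then
$$\int_0^1[r-1]^+=\max_{a\in[0,1]}\Big(\int_0^ar-a\Big).$$
The function $r(u)e^{u/\alpha}$ is nondecreasing. Hence the ratio $\int_0^ar\big/\int_a^1r$ is at most its value for $e^{-u/\alpha}$, that is,
$$\int_0^ar\le\frac{1-e^{-a/\alpha}}{1-e^{-1/\alpha}},$$
with equality for the exponential. The right side minus $a$ is largest at $e^{-a/\alpha}=1/\nu$, where it equals $G(\alpha)$. For $0<a<1$, the same comparison between two exponentials is strict, so $G$ is strictly decreasing.

With $\zeta=1/(2\alpha)$, formula (1) becomes $G=\Phi(\zeta)/(2\zeta)$, where
$$\Phi(\zeta)=\zeta\coth\zeta-1+\ln\frac{\sinh\zeta}{\zeta}.$$
We have $\Phi\sim\zeta^2/2$ at $0$ and $\Phi\sim2\zeta$ at infinity, which gives both limits. Finally,
$$\Phi'(\zeta)=2\tanh\frac\zeta2-\left(\frac1{\sqrt\zeta}-\frac{\sqrt\zeta}{\sinh\zeta}\right)^2\le2\tanh\frac\zeta2 .$$
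Integrating and using the concavity of $\tanh$ on $[0,\infty)$ gives $G\le\tanh(\zeta/4)$. ∎

## Appendix C: Proof of Proposition 1

*1) Feasibility:* New material priced above $\bar p$ has mass at most $R$, and new material priced below $0$ has mass at most $D_t$. By induction, these are discarded at once with labels $0$ and $1$, respectively, and all held prices lie in $[0,\bar p]$.

In Step 3, $u\in[-1,A]$ and $v(p)\in[0,A]$. The new level therefore lies in $[0,A]$, and it equals $u+a$ for some $a\in[0,1]$.

Say that the controller *takes* the fraction $a$ of the new material placed in that position. It also takes all new material discarded with label $1$, and none discarded with label $0$. The total mass labeled $1$ in the slot is $D_t$, so the mass taken is exactly $\bar x_t+D_t$. Hence $\bar x_t\in[-D_t,R]$.

All material priced below $0$ is taken, and none priced above $\bar p$. So $\bar x_t$ is not interior to a segment with such a slope. A convex function accumulates its cheapest slopes first, and therefore
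$$\tilde f_t(\bar x_t)\le\tilde f_t(-D_t)+\text{cost of the material taken}. \tag{5}$$

*2) The benchmark:* Let $J_t(z)$ be the benchmark's least cost of reaching level $z$ after slot $t$, with $J_0=0$. The function $J_t$ is the infimal convolution of $J_{t-1}$ and $\tilde f_t$, restricted from $[-D_t,b+R]$ to $[0,b]$.

Infimal convolution merges the sorted slopes, and the restriction removes the first $D_t$ and last $R$ units of length. Thus the slopes of $J_t$ are the held prices. They are nonnegative, so
$$\widetilde{\mathrm{OPT}}_n=J_n(0)=\sum_t\tilde f_t(-D_t)+\text{cost of all material labeled }1. \tag{6}$$

Give label $0$ to the material still held at the end. Material discarded at once contributes equally to (5) and (6), and the initial material has price $0$. The excess cost is therefore at most
$$\int_0^b\sum_kp_k(a_k-\chi_k)\,d\omega,$$
where $k$ indexes the successive new materials placed at $\omega$.

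*3) One position:* The successive values of $u$ satisfy $u_{k+1}=u_k+a_k-\chi_k$. Fix $k$ and write $p=p_k$ and $v=v(p)$. Let $h(u)=\int_0^u\lambda$ and $H(u)=pu-h(u)$. The function $H$ is convex, and
$$H(v-1)=H(v)=\min H+\psi(p).$$

- If $u_k\in[v-1,v]$, then $u_{k+1}\in\{v-1,v\}$, so $H(u_{k+1})\le H(u_k)+\psi(p)$.
- If $u_k>v$, then $a_k=0$ and $u_{k+1}\in[v-1,u_k]$. Convexity gives $H(u_{k+1})\le H(u_k)$.
- If $u_k<v-1$, then $a_k=1$ and $u_{k+1}\in[u_k,v]$. Again $H(u_{k+1})\le H(u_k)$.

In all cases,
$$p_k(a_k-\chi_k)\le\psi(p_k)+h(u_{k+1})-h(u_k).$$
The terms in $h$ telescope to at most $\bar p(A+1)$. Integrating over $\omega$ gives (2). ∎

## Appendix D: Proof of Proposition 2

If $B$ exceeds the capacity that a construction uses, we run it in a subinterval of $[0,B]$ containing $y_0$. The initial position levels and reserves can be chosen to represent any level in that subinterval.

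For part 1, let $\lambda$ take the $K+1$ values of $\mathcal P\cap[0,\bar p]$ in decreasing order, each on an interval of length $1$. Then $A=K$, and the sag vanishes at each of these values. Apply Proposition 1 to $\varphi_t$ and output $\bar x_t$. The claim follows from $\varphi_t\le f_t\le\varphi_t+\kappa$.

For part 2, write $G=G(\alpha)$ and take $\gamma=\varepsilon G\kappa$.

*1) The design:* Divide $[0,\bar p]$ into at most $5K$ intervals of three kinds:

- *fine* intervals, consisting of prices within $\kappa/m_0$ of $\mathcal P$;
- *exponential* intervals, which are the remaining parts of the zones;
- *coarse* intervals, which make up the rest.

Let $\lambda$ descend through these intervals in order, with a flat piece of length $1$ before and after each descent. Its slope is $-\gamma/\Gamma$ on fine intervals and $-G\delta$ on coarse intervals. In the zone $(q,\sigma)$, the distance $|\lambda-q|$ varies exponentially at rate $1/\alpha$.

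For each price $p$, continuity gives a unit window with mean $p$ inside the corresponding descent and its two flat pieces. Let $v(p)$ be the right endpoint of this window. The sag is at most the oscillation of $\lambda$ on the window. Using Lemma 2 on the exponential intervals, we obtain
$$\psi(p)\le\begin{cases}\gamma/\Gamma&\text{on fine intervals},\\ G|p-q|\le G\delta&\text{on exponential intervals},\\ G\delta&\text{on coarse intervals}.\end{cases}$$
The total length of the curve satisfies
$$A+1\le10K+N\alpha\ln\frac{\delta m_0}{\kappa}+\frac{2K\Gamma}{m_0\varepsilon G}+\frac{\bar p}{G\delta}. \tag{7}$$

*2) The sag per slot:* Segments with slopes in fine intervals have total length at most $2\Gamma$. They contribute at most $2\gamma$ to (2).

By Lemma 1, at most one other segment has slope in $[0,\bar p]$. Its slope is $p=q+\sigma r$, where $(q,\sigma)$ is a zone and $r\le\kappa/m$. If $r\le\delta$, then $\psi(p)\le Gr$. If $r>\delta$, then $\psi(p)\le G\delta\le Gr$. This segment therefore contributes at most $G\kappa$. Since $\bar f_t\le f_t$, we get
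$$\sum_t\bar f_t(\bar x_t)\le\mathrm{OPT}_n+(G\kappa+2\gamma)n+O(1).$$

*3) Rounding:* Rule (3) keeps $E_c$ in $[0,M_j]$, because after upward rounding $E_c<x^+-x^-$.

By Lemma 1, an entry segment of scale $j$ has slope within $2\kappa/M_j$ of $\mathcal P$. So at most $|\mathcal P|(4\kappa/\gamma+2)$ classes occur at each scale, and all reserves together need capacity at most
$$2\Gamma|\mathcal P|\left(\frac4{\varepsilon G}+2\right). \tag{8}$$

When rounding occurs on a segment of slope $p_t\in[0,\bar p]$, we have
$$f_t(x_t)=\bar f_t(\bar x_t)+p_t(x_t-\bar x_t).$$
In all other slots, $f_t(x_t)=\bar f_t(\bar x_t)$. Let $p_c$ be the slope at the first rounding in class $c$. Then
$$|(p_t-p_c)(x_t-\bar x_t)|\le(\gamma/M_j)M_j=\gamma .$$
The terms $p_c(x_t-\bar x_t)$ telescope within each class, and their total is at most $\bar p$ times (8). Thus rounding adds at most $\gamma n+O(1)$ to the cost.

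The capacity used is $bA$ plus (8). Since $1/G$ is at most a constant times $1+\alpha$, (7) and (8) give the stated capacity. ∎

## Appendix E: Proof of Proposition 3

We first construct the inputs used in both lower bounds.

**Lemma 3.**

1. Let $(q,\sigma)$ be a zone, $0<r\le\delta$, and $m=\kappa/r<m_0$. There is an input, called a *probe*, for which the minimizers of $f(x)-px$ at $p=q+\sigma r$ are exactly $0$ and $\sigma m$.
2. Let $I$ be a component of $(0,\bar p)\setminus\mathcal P$, and let $0<m<m_0$. For either sign, there is an input, called a *transfer*, for which $\pm m$ is the only minimizer of $f(x)-px$ for every $p\in I$ with $m\operatorname{dist}(p,\mathcal P)>\kappa$.

*Proof:* In any tier, the following inputs make $\varphi$ linear on the indicated segment. The last column gives the slope beyond the segment's nonzero endpoint.

| $s$ | Segment | Slope | Next slope |
|---|---|---|---|
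| $U+m/\eta_c$ | $[0,m]$ | $0$ | $P_s/\eta_c$ |
| $m/\eta_c$ | $[0,m]$ | $P_s/\eta_c$ | $P_b/\eta_c$ |
| $-\eta_dm$ | $[-m,0]$ | $\eta_dP_b$ | $\eta_dP_s$ |
| $U-\eta_dm$ | $[-m,0]$ | $\eta_dP_s$ | $0$ |

If $U=0$, only the second and third rows are used, and in the third row the domain ends at $-m$.

Suppose that $p$ lies strictly between the two slopes of a row, and let $q$ be the slope on the segment. By convexity, $\varphi(x)-px$ is uniquely minimized at the nonzero endpoint, with value $-m|p-q|$.

For part 1, choose a tier and row with direction $\sigma$ and slope $q$. The minimum is then $-\kappa$, which exactly offsets the entry cost.

For part 2, use a tier with the largest buying price. One of the first two rows and one of the last two rows have slopes enclosing $I$. In each of these, the minimum is below $-\kappa$. ∎

We now prove Proposition 3. A controller with smaller capacity is also feasible for a larger one, so assume $B=Nb\alpha L$. Let $\Delta=L^{-1/4}$. Throughout, $\kappa$ is small in terms of $\alpha_0$, $\varepsilon$ and the fixed parameters only.

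*1) The potential:* Put
$$\alpha'=\frac{B+b}{Nb(L-2\ln L)}\ge\alpha_0 .$$
Divide $[-b,B]$ into $N$ equal intervals $I_1,\dots,I_N$, and assign the zones to them in decreasing order of price. For the zone $(q,\sigma)$ assigned to $I_j$, define
$$\lambda_j(w)=q+\sigma a_je^{-\sigma w/(\alpha'b)}.$$
Choose $a_j>0$ so that $|\lambda_j-q|$ ranges over $[\kappa L,1/L]$ on $I_j$. This is possible because $I_j$ has length $\alpha'b(L-2\ln L)$.

Let $\lambda=\lambda_j$ on $I_j$, and extend the first and last formulas to half-lines. Then $\lambda$ is nonincreasing. Set $h(w)=\int_0^w\lambda$.

Within distance $b$ of $I_j$, the curve $\lambda_j$ stays in its own zone, since $e^{1/\alpha'}/L\le\delta$. In that neighborhood, therefore,
$$\lambda\ge\lambda_j\ \text{ to the left of }I_j,\qquad \lambda\le\lambda_j\ \text{ to the right of }I_j. \tag{9}$$

*2) One round:* We build the inputs and a benchmark schedule in rounds. They depend only on the controller's *expected* levels, so the input sequence is deterministic.

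At the start of a round, let $w=\mathbb Ey-z$, and choose $j$ with $w\in I_j$. Let $(q,\sigma)$ be its zone, and set
$$p=\lambda_j(w),\qquad m=\frac{\kappa}{|p-q|}\le\frac1L,\qquad k=\Big\lfloor\frac{b-\Delta}{m}\Big\rfloor,\qquad \ell=km .$$

First, present transfers of size $\Delta$ in direction $-\sigma$ for as long as the benchmark can follow them. Lemma 3 applies because $\Delta\cdot\kappa L>\kappa$. There are at most $b/\Delta$ transfers, and afterwards the benchmark has room at least $b-\Delta$ in direction $\sigma$.

Next, present $k$ probes at price $p$. The benchmark either takes all of them or takes none.

In every slot, the benchmark's action $x_t^*$ minimizes $f_t(x)-px$. Hence
$$\mathbb Ef_t(x_t)-f_t(x_t^*)\ge p(\mathbb Ex_t-x_t^*).$$
The excess cost of the round is thus at least $p(w'-w)$, where $w'$ is the new value of $\mathbb Ey-z$. The benchmark's two options give values of $w'$ that differ by $\ell$.

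*3) The benchmark's choice:* Define $H(u)=\int_w^u(p-\lambda)$. This function is convex and has its minimum $0$ at $w$.

There is an interval of length $\ell$ on which $\lambda_j$ has mean $p$, and it contains $w$. By (9) and the equality case of Lemma 2, the value of $H$ at either endpoint is at least
$$\ell\,|p-q|\,G(\alpha'b/\ell)=k\kappa\,G(\alpha'b/\ell).$$
One of the two values of $w'$ lies outside the interior of this interval. The benchmark chooses that option. By convexity, the excess cost of the round is at least
$$H(w')+h(w')-h(w)\ge k\kappa\,G(\alpha'b/\ell)+h(w')-h(w).$$

*4) Summation:* The terms in $h$ telescope and are bounded. Rounds have bounded length for fixed $\kappa$, so an unfinished last round contributes $O(1)$.

Each round has at most $k+b/\Delta$ slots, with $k\ge(b-\Delta)L-1$. Probes therefore make up a fraction $1-o(1)$ of its slots. Also $\ell\ge b-\Delta-1/L$, so $\alpha'b/\ell=(1+o(1))\alpha$ uniformly in $\alpha\ge\alpha_0$. The uniform continuity of $\ln G$ in $\ln\alpha$ completes the proof. ∎

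## Appendix F: Proof of Theorem 1

Write $\alpha=B/(NbL)$, and fix $\alpha_0>0$ and $\varepsilon\in(0,1)$.

Suppose first that $\alpha\ge\alpha_0$. For small $\kappa$, we have $\varepsilon Nb\alpha L\ge C(1+\alpha)/\varepsilon$ for all such $\alpha$. Apply Proposition 2 with parameter $(1-\varepsilon)\alpha$, together with Proposition 3, to obtain
$$(1-\varepsilon)G(\alpha)\le g_\kappa(B)/\kappa\le(1+3\varepsilon)G((1-\varepsilon)\alpha).$$

Suppose next that $\alpha<\alpha_0$ and $B\ge Kb$. The same propositions give
$$(1-\varepsilon)G(\alpha_0)\le g_\kappa(B)/\kappa\le1,$$
while $G(\alpha_0)\le G(\alpha)\le1$.

Let $\kappa\to0$, then $\varepsilon\to0$, and then $\alpha_0\to0$. By Lemma 2, the ratio in the theorem tends to $1$ uniformly.

For any fixed $\alpha>G^{-1}(\theta)$, capacity $Nb\alpha L$ therefore gives gap below $\theta\kappa$ for small $\kappa$. For any fixed $\alpha<G^{-1}(\theta)$, Proposition 3 excludes all capacities up to $Nb\alpha L$. This proves (4). ∎

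## Appendix G: Proof of Theorem 2

Again let $\Delta=L^{-1/4}$, with $\kappa$ small.

*1) Choosing two prices:* Let $k=\lceil\alpha Lb/(b-4\Delta)\rceil$. In each zone, choose $k$ disjoint closed price intervals on which $r=|p-q|$ lies in $[\kappa L,1/L]$. We can make each of them have length $(L-3\ln L)/k$ in the variable $\ln r$.

The preimages of these $Nk$ intervals under $\Lambda$ are disjoint. So one interval $[p_2,p_1]$, in some zone $(q,\sigma)$, has a preimage $Y$ of length at most $B/(Nk)\le b-4\Delta$. By monotonicity, $Y$ is an interval, possibly empty.

Let $r_i=|p_i-q|$ and $m_i=\kappa/r_i\le1/L$. Choose $p\in(p_2,p_1)$ with $|p-q|=2r_1r_2/(r_1+r_2)$. Then
$$m_1(p_1-p)=m_2(p-p_2)=\kappa\tau,\qquad \tau=\frac{|r_1-r_2|}{r_1+r_2}=\tanh\frac{L-3\ln L}{2k}.$$
By the concavity of $\tanh$, we have $\tau\ge(1-o(1))\tanh(1/(2\alpha))$ uniformly in $\alpha\ge\alpha_0$.

For a benchmark schedule $x_t^*$, put
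$$\rho_t=f_t(x_t)-f_t(x_t^*)-p(x_t-x_t^*).$$
The total excess cost is $\sum_t\rho_t+O(1)$, since both levels are bounded.

*2) The inputs:* Start with $z_0=b/2$, and repeatedly apply the first of the following operations whose condition holds.

- *Repair.* If $z\notin[1/L,b-1/L]$, present a transfer of size $\Delta$ toward $b/2$. The benchmark follows it and ends in $[\Delta,b-\Delta]$.
- *Probe.* If $\Lambda(y)>p_1$, present the probe at $p_1$, and let the benchmark take the smaller of its two minimizers. If $\Lambda(y)<p_2$, present the probe at $p_2$, and let the benchmark take the larger one.
- *Push.* If $y\in Y$, use transfers to move both batteries equally, until $y$ is at distance $\Delta$ from $Y$ and $z\in[\Delta,b-\Delta]$.

A push is always possible. The distances $a^+$ and $a^-$ required in the two directions are each at least $\Delta$, and they sum to at most $b-2\Delta$. Hence $z+a^+\le b-\Delta$ or $z-a^-\ge\Delta$.

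Split a feasible distance $a$ into $\lceil a/(2\Delta)\rceil$ equal transfers. Each has size in $[\Delta,2\Delta]$ and starts with $y\in Y$, so the rule follows it by Lemma 3. A push takes at most $b/\Delta$ slots.

*3) The cost:* In a transfer slot, $x_t^*$ minimizes $f_t(x)-px$, so $\rho_t\ge0$.

Consider a probe at $p_1$, with minimizers $x^-<x^+$. Since $\Lambda(y)>p_1$, adding the two optimality inequalities for $x_t$ and $x^+$ gives $x_t\ge x^+$. Therefore
$$\rho_t\ge(p_1-p)(x_t-x^-)=\kappa\tau\,\frac{x_t-x^-}{m_1}\ge\kappa\tau w_t,$$
where $w_t=\max\{1,L|x_t-x_t^*|\}$. The same bound holds for a probe at $p_2$ by symmetry. If $W$ is the sum of the weights $w_t$ over all probes, the excess cost is at least $\kappa\tau W-O(1)$.

*4) Counting transfers:* In a probe slot, $z$ moves by at most $1/L$ and $y$ moves by at most $2w_t/L$. So each push, except possibly the last, is followed by a run of probes of total weight at least $\Delta L/2$. Each repair, except possibly the first, is preceded by such a run. Hence
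$$n\le W+\Big(1+\frac b\Delta\Big)\Big(1+\frac{2W}{\Delta L}\Big).$$
Since $\Delta^2L\to\infty$, we have $W\ge(1-o(1))n-O(1)$. This proves the first claim.

A level rule with gap at most $\theta\kappa$ must therefore have
$$\frac{B}{NbL}\ge\frac{1-o(1)}{2\operatorname{artanh}\theta}.$$
Lemma 2 gives $G^{-1}(\theta)\le1/(8\operatorname{artanh}\theta)$, which proves the second claim. ∎
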